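# Partitioning Unit Disks into Cliques of Bounded Size: An Approximation Scheme for Value-Monotone Submodular Costs

Claude

*Autonomous unpublished manuscript*

*Key words:* clique partitioning, cardinality constraint, submodular functions, unit disk graphs, diameter clustering

## 1. Introduction

We study how to divide a graph into cliques of at most $B$ nodes when each clique is charged by a set function. For submodular costs with certain exchange properties, Correa, Megow, Raman, and Suchan [4, 3] turn a $c$-approximation without the size bound into a $(c+1)$-approximation with it. We obtain the ratio $1+\varepsilon$ for these costs on unit disk graphs, provided that the disks are given. The bound $B$ is part of the input. To our knowledge, the best previous ratio was $2+\varepsilon$ even when there is no size bound and a clique costs its largest node weight [15].

An instance of $\mathrm{PCliq}(G,f,B)$ consists of a graph $G=(V,E)$ on $n$ nodes, a positive integer $B$, and a value oracle for $f:2^V\to\mathbb Q_{\ge0}$. We seek a partition of $V$ into cliques $S_i$ with $|S_i|\le B$ that minimizes $\sum_i f(S_i)$, and write $\mathsf{Opt}$ for the minimum.

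Throughout, $f$ is nondecreasing and submodular, and $f(\emptyset)=0$. Put $f(u\mid A)=f(A+u)-f(A)$. The exchange properties concern all sets $A,A'$ with $f(A)\ge f(A')$ and all nodes $u,v\notin A\cup A'$ with $f(u)\ge f(v)$:

$$f(u\mid A)\le f(u\mid A'),\tag{E0}$$

$$f(A+u)+f(A'+v)\le f(A+v)+f(A'+u),\tag{E1}$$

$$f(A+u)\ge f(A'+u).\tag{E2}$$

A function with (E0) is *value-polymatroidal* [9]. We call $f$ *value-monotone* if it has all three properties. The authors of [4] state (E1) and (E2) and treat their functions as value-polymatroidal; we list (E0), which is (E1) with $v$ left out, explicitly. Examples are the unit cost, the maximum weight, the probabilistic cost $1-\prod_{v\in S}(1-q_v)$, and nondecreasing concave functions of the total weight.

Fix a finite list $\mathcal C=(C_1,\dots,C_s)$ of compact convex sets in the plane, each with nonempty interior. In a *$\mathcal C$-graph*, every node $v$ has a rational *position* $p_v$ and a *type* $a\in[s]$, and stands for the set $p_v+C_a$. Nodes are adjacent if their sets meet. Positions and types are given along with the graph. Unit disk graphs are the case of a single disk. We prove three results.

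* On $\mathcal C$-graphs, $\mathrm{PCliq}(G,f,B)$ has a polynomial-time approximation scheme (PTAS) for all value-monotone $f$ and all $B$. Without a size bound, value-polymatroidal $f$ suffices (Theorem 2.8).
* For fixed $k$, one can decide exactly, in polynomial time, whether a planar point set splits into $k$ clusters with given bounds on their diameters and sizes (Corollary 2.2).
* For unit balls in $\mathbb R^3$, every ratio below $8/7$ is NP-hard, already for the maximum weight cost without a size bound (Theorem 2.10).

Earlier work on these costs has concentrated on intervals and arcs. Gijswijt, Jost, and Queyranne [9] solve the unbounded problem there, which gives a factor 2 with the size bound [4]. Nonner [12] gives a PTAS on interval graphs for the maximum weight cost and constant $B$.

For unit disk graphs, Dumitrescu and Pach [6] and Pirwani and Salavatipour [15] give schemes for the unit cost without a size bound. The latter authors also obtain the ratio $2+\varepsilon$ for the maximum weight cost, and this does not need the positions. With a size bound, the reduction of [4] then gives $2+\varepsilon$ and $3+\varepsilon$, respectively. Ghasemi and Razzazi [8] give a PTAS for covering points by unit balls of bounded capacity. There a cluster is located by one center, whereas a unit disk graph can have exponentially many maximal cliques. Avis [1] solves diameter clustering into two parts of equal size.

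The schemes of [6, 15] rest on a theorem of Capoyleas, Rote, and Woeginger [2]: some minimum clique partition has disjoint convex hulls. This fails with weights [15], and also with a size bound. Take the points $(0,0)$, $(1,0)$, $(0.9,\pm0.5)$, adjacent at distance at most 1. Their only partition into two cliques of size two consists of crossing segments.

We let the hulls cross freely. Our main observation is that a proposed *intersection* of convex polygons can be verified one direction at a time, and so can the clique condition. One rotating sweep can therefore build $k$ cliques together with all their intersections. Dynamic programs that build a single convex polygon edge by edge are classical [7], and Picarella et al. [14] control the diameter of such a polygon by rotating calipers. We also use the shifting technique of Hochbaum and Maass [10], and the sorting and charging arguments of [4].

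## 2. Our Results

### 2.1 An exact algorithm for the overlaps of $k$ cliques

Let the nodes have positions in $\mathbb Q^2$ and types in $[s]$. Call a graph on them *convexly defined* if there are convex sets $D_{ab}$ such that nodes $u,v$ of types $a,b$ are equal or adjacent exactly when $p_u-p_v\in D_{ab}$. A $\mathcal C$-graph has this property with $D_{ab}=C_b-C_a$.

The *closure* of a node set $S$ contains, for each type $a$, all type-$a$ nodes in the convex hull of the type-$a$ nodes of $S$. A set equal to its closure is *closed*. The closure of a clique is a clique, because $\operatorname{conv}X-\operatorname{conv}Y=\operatorname{conv}(X-Y)$.

A tuple $(K_1,\dots,K_k)$ of possibly empty node sets divides $V$ into *regions*

$$X_I=\{v:\ v\in K_i\text{ if and only if }i\in I\},\qquad I\subseteq[k].$$

Given weights $w:V\to\{0,\dots,N\}^r$, the *profile* of the tuple is the list of the sums $w(X_I)$.

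**Theorem 2.1.** *Fix $k,r,s$. Let $G_1,\dots,G_k$ be convexly defined graphs on the same nodes, with given positions, types and weights. Consider all tuples in which $K_i$ is a closed clique of $G_i$. All their profiles, with one tuple for each profile, can be computed in time polynomial in $N$ and the input size.*

**Proof.** *Directions.* List the four axis directions and both normals of every line through two distinct positions. Represent the distinct directions by rational vectors $d_1,\dots,d_{2m}$ in counterclockwise order, with $d_{j+m}=-d_j$. Indices are taken modulo $2m$.

Choose a rational $\gamma>0$ smaller than every nonzero value $|\langle p_u-p_v,d_j\rangle|$. The *candidate lines* are the lines $\langle x,d_j\rangle=\langle p_v,d_j\rangle+\gamma$. None of them contains a position. The *candidate points* are their crossings. There are polynomially many of both.

*Contours.* Let $d_j^\perp$ be $d_j$ turned counterclockwise by a right angle. A *contour* is a cyclic sequence of points $z_j$ in which $z_j-z_{j-1}$ is a nonnegative multiple of $d_j^\perp$.

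If $d$ lies in the cone spanned by $d_j$ and $d_{j+1}$, then $\langle z_l-z_{l-1},d\rangle$ is nonpositive for $l=j+1,\dots,j+m$ and nonnegative for the other $l$. So $z_j$ maximizes $\langle\cdot,d\rangle$ on the contour, and

$$\operatorname{conv}\{z_1,\dots,z_{2m}\}=\{x:\langle x,d_j\rangle\le\langle z_j,d_j\rangle\text{ for all }j\}.\tag{1}$$

If this polygon has an interior point, its edges are the segments $z_{j-1}z_j$ of positive length, and their inequalities alone define it. Conversely, every convex polygon whose edge normals are listed has a contour: let $z_j$ be the vertex extreme in direction $d_j+d_{j+1}$. This includes segments and points.

*Describing the cliques.* For each $i\in[k]$ and each type $a$, either declare $a$ absent from $K_i$, or choose type-$a$ nodes $v^{i,a}_1,\dots,v^{i,a}_{2m}$. We require:

(a) the positions of $v^{i,a}_1,\dots,v^{i,a}_{2m}$ form a contour;

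(b) $v^{i,a}_j$ and $v^{i,b}_{j+m}$ are equal or adjacent in $G_i$, for all $j$ and all present types $a,b$.

Let $P_{i,a}$ be the hull of the contour in (a). Let $K_i$ consist of the type-$a$ nodes in $P_{i,a}$, over all present types $a$. This set is closed.

A vertex of $P_{i,a}-P_{i,b}$ is the unique maximizer of some direction. Hence it is the difference of the positions of $v^{i,a}_j$ and $v^{i,b}_{j+m}$ for some $j$. By (b) and convexity, all of $P_{i,a}-P_{i,b}$ lies in the set $D_{ab}$ of $G_i$. Thus $K_i$ is a clique. Conversely, the contours of the hulls of any closed clique satisfy (a) and (b).

*Describing the intersections.* Let $h^{i,a}_j=\langle p_v,d_j\rangle+\gamma$ for $v=v^{i,a}_j$. For a nonempty $I\subseteq[k]$ and a type $a$ present in all $K_i$ with $i\in I$, put

$$Q_{I,a}=\{x:\langle x,d_j\rangle<h^{i,a}_j\text{ for all }i\in I\text{ and all }j\}.$$

By (1) and the choice of $\gamma$, a type-$a$ node belongs to $\bigcap_{i\in I}K_i$ exactly when its position lies in $Q_{I,a}$. For each such pair $(I,a)$ we require one of two certificates:

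(c) three triples $(i,j,h)$ with $i\in I$ and $h^{i,a}_j=h$, whose half-planes $\langle x,d_j\rangle<h$ have no common point;

(d) a contour $z_j=z^{I,a}_j$ of candidate points and a centroid $o$ of three candidate points, such that for all $j$

$$\langle o,d_j\rangle<\langle z_j,d_j\rangle\le\min_{i\in I}h^{i,a}_j,$$

with equality on the right whenever $z_j\ne z_{j-1}$.

By Helly's theorem, a certificate (c) exists exactly when $Q_{I,a}$ is empty. If $Q_{I,a}$ is nonempty, it is the interior of a polygon bounded by candidate lines. The contour of this polygon and the centroid of three of its vertices satisfy (d).

Now take any certificate (d), and let $P$ be the hull of its contour. By (1), $o$ is an interior point of $P$. The inequalities on the right give $\operatorname{int}P\subseteq Q_{I,a}$. By the equality condition, every edge inequality of $P$, made strict, is among those defining $Q_{I,a}$. This gives the reverse inclusion, so $\operatorname{int}P=Q_{I,a}$.

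*Adding up the weights.* For a directed segment, consider the type-$a$ nodes vertically below it, including those below its left end and excluding those below its right end. Count their total weight positively if the segment points left and negatively if it points right. Vertical and degenerate segments count zero.

Sum these quantities over the segments $z_{j-1}z_j$ of a certificate (d). No position lies on an edge, so the result is the weight of the type-$a$ nodes in $Q_{I,a}$. Summing over types gives $w(\bigcap_{i\in I}K_i)$. These sums and $w(V)$ determine the profile by inclusion–exclusion.

*The dynamic program.* Enumerate the absent types, the kind of each certificate, the triples in (c), and the points $o$ in (d). These are constantly many objects, each with polynomially many possible values.

Let $\sigma_j$ list all $v^{i,a}_j$ and $z^{I,a}_j$; it too has polynomially many possible values. Every remaining condition, and every weight term, involves only a pair $(\sigma_{j-1},\sigma_j)$ or a pair $(\sigma_j,\sigma_{j+m})$.

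Enumerate $(\sigma_0,\sigma_m)$ and form a directed graph with layers $j=0,\dots,m$. A state in layer $j$ holds $(\sigma_j,\sigma_{j+m})$ and a partial weight sum for each $I$. An arc checks the conditions for the next two opposite directions and adds their weight terms. The sums have constantly many integer coordinates, of absolute value at most $2mnN$. So the graph has polynomial size.

The paths from $(\sigma_0,\sigma_m)$ with zero sums to a state with the pair $(\sigma_m,\sigma_0)$ in layer $m$ are exactly the valid descriptions with the enumerated data. We return one path for every reachable final state. ∎

**Corollary 2.2.** *Fix $k$ and $r$. Given rational points in the plane, each with one of $r$ colors, and bounds $\Delta_1,\dots,\Delta_k$, consider the partitions into clusters $S_i$ with $\operatorname{diam}S_i\le\Delta_i$. One can compute in polynomial time all their $k\times r$ matrices of color counts, with one partition for each matrix.*

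**Proof.** Let $G_i$ join points at distance at most $\Delta_i$, and let $w$ indicate the color. Each $S_i$ lies in a closed clique $K_i$ of $G_i$. The count matrices of partitions with $S_i\subseteq K_i$ depend only on the profile. For each tuple from Theorem 2.1 with $X_\emptyset=\emptyset$, enumerate how many points of each color go from $X_I$ to each cluster $i\in I$. ∎

Trying all interpoint distances as bounds finds all Pareto-optimal diameter vectors under, for example, size bounds or color quotas.

### 2.2 Consequences of the exchange properties

Rank the nodes by nonincreasing $f(u)$, breaking ties once and for all. Suppose that $f$ is value-monotone. Repeated use of (E2) shows that replacing a node of a set by an earlier node outside the set cannot lower the cost. In particular,

$$f(S)\le f(T)\quad\text{if }|S|\le|T|\text{ and all of }T\text{ precedes all of }S.\tag{2}$$

**Lemma 2.3.** *Let $f$ be value-polymatroidal. Suppose that a set $X$ has a partition into possibly empty parts $S_i\subseteq K_i$, $i\in[k]$, of size at most $B$. After renumbering the indices, some cheapest such partition satisfies the following for all $i<j$.*

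(i) *If $S_j\cap K_i\ne\emptyset$, then $|S_i|=B$.*

(ii) *If $f$ is value-monotone, then all of $S_i\cap K_j$ precedes all of $S_j\cap K_i$.*

**Proof.** Among the cheapest partitions, maximize $\sum_i f(S_i)^2$. Renumber so that $f(S_1)\ge\dots\ge f(S_k)$. Among the partitions with this same vector of costs, minimize

$$\Phi=\sum_i\sum_{u\in S_i}i\cdot(n+1-\operatorname{rank}u).$$

Consider a feasible change of $S_i$ and $S_j$ that does not lower $f(S_i)$ and does not raise $f(S_i)+f(S_j)$. By optimality it preserves the sum. By maximality of the squares it then preserves both costs. So it cannot lower $\Phi$.

If (i) fails, move a node $u\in S_j\cap K_i$ to $S_i$. By (E0), $f(u\mid S_i)\le f(u\mid S_j-u)$. This is a change of the above kind that lowers $\Phi$, a contradiction.

If (ii) fails, write $S_i=A+v$ and $S_j=A'+u$, where $u\in K_i$ precedes $v\in K_j$. Then

$$f(A+u)\ge f(A+v)\ge f(A'+u)\ge f(A'+v).$$

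If $f(A)\ge f(A')$, then by (E1) swapping $u$ and $v$ does not raise the sum. Otherwise (E2) gives $f(A+u)\le f(A'+u)$ and $f(A+v)\le f(A'+v)$, so all four values are equal. In both cases the swap is a change of the above kind that lowers $\Phi$. ∎

Algorithm PARTK of [4] cuts a set $X$, in ranking order, into *blocks* of $B$ nodes, the last one possibly smaller. Let $F(X)$ be its cost. The next lemma is from [4, 3]; we include a short proof.

**Lemma 2.4.** *Let $f$ be value-monotone.*

(i) *Every partition of $X$ into sets of size at most $B$ costs at least $F(X)$.*

(ii) *Let $Y_1,\dots,Y_c$ partition $X$, and let every subset of $X$ of size at most $B$ cost at most $\tau$. Then $\sum_jF(Y_j)\le F(X)+c\tau$.*

**Proof.** For (i), apply Lemma 2.3 with all $K_i=X$.

For (ii), the first blocks of the sets $Y_j$ cost at most $c\tau$. Order all their other blocks by first node. Each of these follows a full block of its own $Y_j$, and these predecessors are distinct. So the $t$-th of them comes after at least $tB$ nodes of $X$. By (2), it costs no more than the $t$-th block of $X$. ∎

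Theorem 2.1 handles only additive weights, while $f$ is an oracle. We show that constantly many additive weights control $f$ up to a small error.

**Lemma 2.5.** *Let $f$ be value-polymatroidal, let $H\subseteq V$, and let $q\ge1$ be an integer. For each $R\subseteq H$ one can compute, in time polynomial in $q$ and the input size, weights $w_R:H\to\{0,\dots,n\}^{q+2}$ with the following property. For every $S\subseteq H$ there is an $R$ with $|R|\le q^3$ such that, for all $S'\subseteq H$,*

$$w_R(S')=w_R(S)\quad\Longrightarrow\quad f(S')\le f(S)+\frac{8f(H)}q.$$

**Proof.** The case $f(H)=0$ is trivial, so scale to $f(H)=1$. Put

$$\mu=q^{-3},\qquad W=\{u\in H:f(u\mid R)\le\mu\},\qquad y_\ell=f(R)+\ell/q.$$

*The weights.* For each $\ell\in[q]$ with $f(W)\ge y_\ell+\mu$, add nodes of $W$ to $R$ until the cost first reaches $y_\ell+\mu$. Call the resulting set $Z_\ell$. For $u\in W\setminus R$ let $\pi_\ell(u)=f(u\mid Z_\ell-u)$. By submodularity,

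$$0\le\pi_\ell(u)\le\mu,\qquad y_\ell\le f(Z_\ell-u)\le y_\ell+2\mu.$$

In all other cases put $\pi_\ell(u)=0$. The coordinates of $w_R(u)$ are the indicators of $u\in R$ and of $u\notin W$, and the $q$ integers $\lfloor n\pi_\ell(u)/\mu\rfloor$.

*Two tools.* Let $Z_\ell$ be defined, let $R\subseteq A\subseteq W$, and let $U\subseteq W\setminus A$. Add the nodes of $U$ to $A$ one at a time. Every step gains at most $\mu$. By (E0), adding $u$ gains at least $\pi_\ell(u)$ while the cost is at most $y_\ell$, and at most $\pi_\ell(u)$ once the cost is at least $y_\ell+2\mu$. Hence

$$\min\{y_\ell,\ f(A)+\pi_\ell(U)\}\ \le\ f(A\cup U)\ \le\ \max\{f(A),\ y_\ell+3\mu\}+\pi_\ell(U).\tag{3}$$

Next, let $b\le q$, and let $\lambda_1,\dots,\lambda_b\ge0$ sum to 1. Every $U\subseteq W\setminus R$ has a partition $U_1,\dots,U_b$ with

$$|\pi_\ell(U_\ell)-\lambda_\ell\pi_\ell(U)|\le q\mu\qquad(\ell\le b).\tag{4}$$

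Indeed, the system $x\ge0$, $\sum_\ell x_{u\ell}=1$, $\sum_u\pi_\ell(u)x_{u\ell}=\lambda_\ell\pi_\ell(U)$ is solved by $x_{u\ell}=\lambda_\ell$. A basic solution has at most $|U|+b$ positive entries, so it splits at most $b$ nodes. Assign those arbitrarily.

*The comparison.* Given $S$, start from $R=\emptyset$ and add nodes $u\in S$ with $f(u\mid R)>\mu$ for as long as there are any. Then $|R|\le q^3$ and $R\subseteq S\subseteq W$.

Let $w_R(S')=w_R(S)$. Then $R\subseteq S'\subseteq W$. Moreover, $U=S\setminus R$ and $U'=S'\setminus R$ satisfy $\pi_\ell(U')\le\pi_\ell(U)+\mu$ for all $\ell$.

Choose $b\ge1$ with $y_{b-1}\le f(S)<y_b$. If $f(W)<y_b+\mu$, then $f(S')\le f(W)\le f(S)+2/q$ and we are done. Otherwise $b\le q$, and $Z_1,\dots,Z_b$ are defined.

Choose the $\lambda_\ell$ so that all products $\lambda_\ell\pi_\ell(U)$, $\ell\le b$, have a common value $\theta$. If some $\pi_\ell(U)$ vanishes, this is done by setting that $\lambda_\ell$ to 1. Partition both $U$ and $U'$ as in (4).

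If $\theta\ge1/q+q\mu$, then $\pi_\ell(U_\ell)\ge1/q$ for all $\ell\le b$. The left side of (3) then gives $f(R\cup U_1\cup\dots\cup U_\ell)\ge y_\ell$ by induction, contradicting $f(S)<y_b$. Therefore $\theta<1/q+q\mu$, and

$$\pi_\ell(U'_\ell)\le1/q+(2q+1)\mu.$$

The right side of (3) now gives, again by induction,

$$f(R\cup U'_1\cup\dots\cup U'_\ell)\le y_{\ell+1}+3\mu+\ell(2q+1)\mu.$$

For $\ell=b$ this is at most $f(S)+2/q+6q^2\mu=f(S)+8/q$. ∎

### 2.3 Partitioning into a fixed number of cliques

In this subsection and the next, $G$ is a $\mathcal C$-graph, and we assume that

$$f\text{ is value-monotone,}\quad\text{or}\quad f\text{ is value-polymatroidal and }B\ge n.\tag{$*$}$$

For $H\subseteq V$, let $\mathsf{Opt}_k(H)$ be the least cost of a partition of $H$ into at most $k$ cliques of size at most $B$. Fix $k$ and $q$.

**Algorithm FEW**

(i) Enumerate all divisions of the ranking of $H$ into at most $k2^k$ intervals $J$. Enumerate all tables assigning an index $\varphi(I,J)\in I$ to each nonempty $I\subseteq[k]$ and each $J$. Enumerate all sets $R_1,\dots,R_k\subseteq H$ of size at most $q^3$.

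(ii) For each choice, use a separate group of weight coordinates for each interval. Give $u$ the entries $(1,w_{R_1}(u),\dots,w_{R_k}(u))$ in the group of its own interval, and zeros elsewhere. Apply Theorem 2.1 with all $G_i=G[H]$.

(iii) For each returned tuple with $X_\emptyset=\emptyset$, put $X_I\cap J$ into part $\varphi(I,J)$. Output the cheapest partition found whose parts have size at most $B$.

**Lemma 2.6.** *FEW runs in polynomial time. If $\mathsf{Opt}_k(H)$ is finite, it returns a partition of $H$ into cliques of size at most $B$, of cost at most $\mathsf{Opt}_k(H)+8kf(H)/q$.*

**Proof.** Step (i) has polynomially many choices, and the weights have constant dimension and entries at most $n$. Every part is contained in a clique of the tuple, because $\varphi(I,J)\in I$.

Let $K_1,\dots,K_k$ be the closures, within $H$, of the parts of an optimal solution. Apply Lemma 2.3 to them. We obtain a partition $S_1,\dots,S_k$ of cost $\mathsf{Opt}_k(H)$.

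Within a region $X_I$, the index of the part is nondecreasing along the ranking. In the first case of $(*)$ this is Lemma 2.3(ii). In the second case, Lemma 2.3(i) puts the whole region into part $\min I$.

Each region thus needs at most $k-1$ cuts in the ranking. So some enumerated division and table satisfy

$$S_i=\bigcup_{\varphi(I,J)=i}(X_I\cap J).$$

Consider this choice, together with the sets $R_i$ that Lemma 2.5 provides for the $S_i$. Step (ii) returns a tuple with the same profile as $(K_1,\dots,K_k)$. In particular, this tuple covers $H$. The parts $S'_i$ formed from it satisfy $|S'_i|=|S_i|\le B$ and $w_{R_i}(S'_i)=w_{R_i}(S_i)$. Lemma 2.5 completes the proof. ∎

### 2.4 A $(1+\varepsilon)$-approximation in the plane

Let $1/\varepsilon$ be an integer. Suppose first that $V$ is given as a disjoint union of cliques $Y_1,\dots,Y_c$ of arbitrary sizes, which we call *cells*. A solution may still need many cliques, both because of $B$ and because of $f$. We show that only a bounded number of them need to cross cells. Put

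$$m_1=\frac c\varepsilon,\qquad M=\frac{m_1+c}\varepsilon,\qquad m_2=\frac{M+2c}\varepsilon,\qquad k=M+m_1+m_2+2c.\tag{5}$$

Let $H_1$ and $H$ consist of the first $\min\{n,m_1B\}$ and $\min\{n,m_2B\}$ nodes of the ranking, respectively.

**Lemma 2.7.** *Under $(*)$,*

$$\mathsf{Opt}_k(H)+\sum_{j=1}^cF(Y_j\setminus H)\le(1+4\varepsilon)\,\mathsf{Opt}.$$

**Proof.** If $B\ge n$, then $H_1=H=V$. The function $F$ is then evaluated only on the empty set, and the argument below needs only (E0). Otherwise $f$ is value-monotone. By Lemma 2.4(i), the first $t$ blocks of $V$ cost at most $\mathsf{Opt}$ in total. So (2) gives

$$f(S)\le\mathsf{Opt}/t\quad\text{if }|S|\le B\text{ and }S\text{ avoids the first }tB\text{ nodes}.\tag{6}$$

Fix an optimal solution and put $\delta=\mathsf{Opt}/M$. At most $M$ of its cliques cost more than $\delta$. Call the others *cheap*, and let $X$ be their union.

Let $Z\subseteq X$ be inclusion-minimal with $f(Z)\ge\delta$; if there is no such set, let $Z=X$. Every node of $X$ costs at most $\delta$, so $f(Z)\le2\delta$. Define prices $\pi(u)=f(u\mid Z)$ for $u\in X$.

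If $S$ is cheap, $u\in S$, and $A\subseteq S-u$, then $f(u\mid A)\ge\pi(u)$. For $u\in Z$ this is trivial. For $u\notin Z$ it follows from $f(Z)\ge\delta\ge f(A)$ and (E0). Thus $f(S)\ge f(S\setminus H_1)+\pi(S\cap H_1)$. By Lemma 2.4(i), the cheap cliques together cost at least

$$F(X\setminus H_1)+\pi(X\cap H_1).\tag{7}$$

Keep the other cliques and repartition $X$ as follows.

* Split $X\cap H_1$ along the cells into at most $m_1+c$ cliques of size at most $B$. Each such clique $S$ costs at most $f(Z\cup S)\le2\delta+\pi(S)$.
* Split $X\setminus H_1$ along the cells and apply PARTK in each. By Lemma 2.4(ii) and (6), this costs at most $F(X\setminus H_1)+c\,\mathsf{Opt}/m_1$.

Comparing with (7), the new solution costs at most

$$\mathsf{Opt}+2\delta(m_1+c)+c\,\mathsf{Opt}/m_1=(1+3\varepsilon)\,\mathsf{Opt}.$$

Since $H$ is an initial segment of the ranking and contains $H_1$, at most $M+(m_1+c)+(m_2+c)=k$ cliques of this solution meet $H$. At most $M+c$ meet both $H$ and $V\setminus H$: the kept cliques and one PARTK block per cell. Split each of these in two. By (6), each split adds at most $\mathsf{Opt}/m_2$. Hence

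$$\mathsf{Opt}_k(H)+F(V\setminus H)\le(1+3\varepsilon)\,\mathsf{Opt}+(M+c)\,\mathsf{Opt}/m_2.$$

Finally, Lemma 2.4(ii) and (6) give $\sum_jF(Y_j\setminus H)\le F(V\setminus H)+c\,\mathsf{Opt}/m_2$. The choice of $m_2$ yields the claim. ∎

Now consider an arbitrary $\mathcal C$-graph. We may assume that each shape has the origin in its interior. After a fixed scaling, adjacent nodes differ by at most 1 in each coordinate. There is also an integer $g$, depending only on $\mathcal C$, such that the nodes in any square of side $1/g$ form a clique. Put $L=1/\varepsilon$ and $c=(gL)^2$, take the parameters (5), and let $q=8k/\varepsilon$.

**Algorithm PLANE**

(i) For $t=0,\dots,L-1$, divide the plane into half-open squares along the lines $x\equiv t$ and $y\equiv t\pmod L$.

(ii) Treat the nodes of each nonempty square as a separate instance, with $c$ cells of side $1/g$. Apply FEW to its set $H$. Apply PARTK to the remaining nodes of each cell.

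(iii) Return the cheapest of the $L$ resulting partitions of $V$.

**Theorem 2.8.** *Fix $\mathcal C$. On $\mathcal C$-graphs with given positions and types, $\mathrm{PCliq}(G,f,B)$ has a deterministic PTAS for value-monotone $f$ and arbitrary $B$. It also has one for value-polymatroidal $f$ when $B\ge n$.*

**Proof.** Assumption $(*)$ is inherited by the instance in each square. There $f(H)$ is at most the optimum, by monotonicity and subadditivity. By Lemmas 2.6 and 2.7, Step (ii) solves that instance within a factor $1+5\varepsilon$.

A clique is cut by at most one vertical and one horizontal integer line. So it is cut for at most two values of $t$. It then falls into at most four pieces, none more expensive than itself. Apply this to an optimal partition and average over $t$. For some $t$, the optima of the squares sum to at most $(1+6\varepsilon)\mathsf{Opt}$.

The ratio of PLANE is thus at most $(1+5\varepsilon)(1+6\varepsilon)$. The parameters $c,k,q$ depend only on $\mathcal C$ and $\varepsilon$, so the running time is polynomial. ∎

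**Corollary 2.9.** *For the maximum weight cost, clique partitioning has a PTAS, with or without a size bound, on unit disk graphs and on disk graphs with radii from a fixed finite set, provided that the disks are given.*

The exponent of the running time is $2^{O(\varepsilon^{-5})}$. In Theorem 2.8 some dependence of the exponent on $\varepsilon$ is necessary unless $\mathrm{FPT}=\mathrm{W}[1]$. When $\mathcal C$ is one square, the problem includes covering points by unit squares, for which Marx [11] proved this. We do not know whether the positions can be dispensed with, or whether arbitrarily many radii can be allowed.

### 2.5 Hardness in three dimensions

We use the following result of Demange and de Werra [5]. Given a finite induced subgraph of the grid $\mathbb Z^2$ and a proper partial coloring with colors $1,2,3$, it is NP-complete to decide whether this extends to a proper 3-coloring. The weights $4,2,1$ below come from the known hardness proofs for max-coloring bipartite graphs [13, 16].

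**Theorem 2.10.** *For unit ball graphs in $\mathbb R^3$ with given centers, the maximum weight cost, and no size bound, it is NP-hard to distinguish $\mathsf{Opt}\le7$ from $\mathsf{Opt}\ge8$.*

**Proof.** By adding an isolated vertex, assume that some vertex is precolored 2. Delete the vertices precolored 3, and attach a new leaf to each vertex precolored 2. Call the resulting graph $\Gamma$, and assign weights as follows.

* The new leaves and the vertices precolored 1 get weight 4.
* The vertices precolored 2 and the uncolored neighbors of deleted vertices get weight 2.
* All other vertices get weight 1.

An extension of the coloring, with the new leaves colored 1, partitions $\Gamma$ into stable sets of total cost at most $4+2+1$.

Conversely, take a partition into stable sets of cost at most 7. All vertices of weight 4 lie in one part. This part contains no vertex precolored 2, because of the leaves. So there is exactly one part of cost 2, and at most one further part, of cost 1. Color these parts $1,2,3$. All neighbors of deleted vertices get color 1 or 2, so we obtain an extension.

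It remains to realize the complement of $\Gamma$ by unit balls. First represent each even grid vertex by its point, and each odd one by the disk around it with squared radius $\rho=3/2$. Represent a leaf at an odd vertex by the center of that disk. Represent a leaf at an even vertex by the disk around that vertex with $\rho=1/2$. The edges of $\Gamma$ are then exactly the pairs of a point and a disk containing it.

Let $\Lambda\ge1$ be an integer bounding the squared norms of all points and centers, and let $\delta=1/(4\Lambda)$. Map a point $x$, and a disk with center $y$ and squared radius $\rho$, to

$$\Bigl(\delta x,\ \tfrac12-\delta^2|x|^2\Bigr)\qquad\text{and}\qquad\Bigl(-\delta y,\ -\tfrac12+\delta^2\bigl(|y|^2-\tfrac\rho2\bigr)\Bigr),$$

respectively. Two images of the same kind are at distance less than 1. The squared distance between the two displayed images is

$$1+\delta^2\bigl(\rho-|x-y|^2\bigr)+\delta^4\bigl(|x|^2+|y|^2-\tfrac\rho2\bigr)^2.$$

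The middle term has absolute value at least $\delta^2/2$, and the last term is at most $\delta^2/4$. So the distance exceeds 1 exactly when the disk contains the point. The balls of diameter 1 around the images therefore have the complement of $\Gamma$ as their intersection graph. ∎
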